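# The Price of Calibration in Click-Through Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A click-through auction ranks advertisers by bid times a predicted click-through rate (CTR). We ask how much revenue the seller loses if her predictions must be calibrated. Values are independent and regular, there is no reserve price, and payments are the truthful ones.

Our first result holds for every finitely supported joint distribution of CTRs and any number of identical slots. Calibrated signals earn a constant fraction of Myerson's optimal revenue, up to an additive term that is negligible when each advertiser is small. With many slots and small advertisers we determine the worst-case factor exactly. It is $1+(1-\alpha)\alpha^{\alpha/(1-\alpha)}$ for $\alpha$-strongly regular values, which is $2$ for regular values and $1$ under a monotone hazard rate.

Our second result concerns symmetric markets with at least twice as many bidders as slots. For one slot and any number of bidders, a prior-free scheme earns a third of Myerson's revenue, and no calibrated scheme can guarantee more than half. This answers a question of Chen, Li, Xu and Zuo. The worst-case factor tends to $2$ as the number of identical slots grows, but it is $\Theta(\log k)$ with $k$ slots of different quality.

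## 1 Introduction

An advertising platform predicts how likely each ad is to be clicked and uses these predictions to rank and price the ads. The predictions are therefore a revenue instrument. By understating the CTR of a strong advertiser, the platform raises that advertiser's price per click [17]. Bergemann et al. [3] proposed to discipline this instrument by *calibration*: among the auctions in which an advertiser is assigned the prediction $y$, his average true CTR must be $y$. They showed that calibration is essentially free in symmetric markets with known values.

Chen, Li, Xu and Zuo [7] introduced private values into this model. For one slot, they gave an approximation scheme for a constant number of bidders. For two symmetric bidders with monotone hazard rate (MHR) values, they also gave a prior-free scheme. Its guarantee is $0.995(\underline f/\overline f)^2$, where $\underline f$ and $\overline f$ are the extreme values of the density. Their first open problem is to find a simple scheme for more than two symmetric bidders.

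Behind this problem lies a more basic question: how restrictive is calibration when values are private? We call the ratio between the best revenue from arbitrary predictions and the best revenue from calibrated predictions the *price of calibration*.

The constructions in [3, 7] balance two bidders against each other along a geometric sequence of signals. With private values and many bidders, all the ratios between signals matter, and [7] explains that this construction is hard to extend. We use different constructions and compare them directly with Myerson's optimal mechanism [19].

### 1.1 Results

The table lists our bounds on the worst-case price of calibration. Symmetric markets are assumed to have $n\ge 2k$ bidders for $k$ slots. Every upper bound holds even against Myerson's mechanism with full knowledge of the CTRs. Every lower bound holds already against uncalibrated predictions in the same auction.

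| Market | Slots | Values | Price of calibration |
|---|---|---|---|
| any prior, small advertisers | $k\ge1$ identical | regular | $O(1)$ |
| any prior, small advertisers | $k\to\infty$ identical | $\alpha$-strongly regular | $1+(1-\alpha)\alpha^{\alpha/(1-\alpha)}$ |
| symmetric | one | regular | between $2$ and $3$ |
| symmetric | $k\to\infty$ identical | regular | $2$ |
| symmetric | $k$ of different quality | regular | $\Theta(\log k)$ |

The first two rows are Theorems 3.1 and 3.2. They allow correlated CTRs and non-identical value distributions. An advertiser is *small* if the revenue obtainable from him alone is a small fraction of the optimal revenue per slot. The scheme lowers the predictions of strong bidders so that the common clearing score offers each of them his optimal personal price. A rare event, shared by all bidders, then restores exact calibration. This scheme uses knowledge of the distributions.

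The remaining rows are proved in Section 4 and need no smallness assumption. The basic scheme gives the $2k$ bidders with the highest CTRs their average CTR and tells everyone else the truth. It uses neither the value distribution nor the CTR prior, and it earns a $k/(4k-1)$ fraction of Myerson's revenue. For $k=1$ this answers the question of [7], with no condition on the density or hazard rate beyond regularity. We do not determine the exact constant for one slot.

### 1.2 Additional Related Works

Signaling in second-price auctions was studied by Emek et al. [11] and by Bro Miltersen and Sheffet [5]. Du et al. [9] characterize optimal calibrated signals when bidders pay per impression and have known values per click.

Pooling at the top is an established way to create competition. Bergemann et al. [4] show that it is optimal in a second-price auction in which the seller controls all of the bidders' information. Closest to Theorem 4.1 is the tail-pooling scheme of Badanidiyuru, Bhawalkar and Xu [2]. It gives a $1/8$-approximation for binary bidder states, MHR values, a balanced prior and $n\ge22$.

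Our analysis of pooling uses the theorem of Bulow and Klemperer [6] and follows the duplicate-bidder arguments of Hartline and Roughgarden [14] and Sivan and Syrgkanis [21]; see also [12, 13]. Our upper bound on the optimal revenue is the standard threshold decomposition from prophet inequalities [20]. Strong regularity is due to Cole and Roughgarden [8].

## 2 Preliminaries

**Markets.** There are $n$ bidders and $k$ slots, identical except in Section 4.3. The seller observes a CTR vector $r\in[0,1]^n$ drawn from a prior with finite support. Write $\mu_i=\mathbb E r_i$. The values per click $v_i\sim F_i$ are independent of each other and of $r$. Each $F_i$ has a finite mean and a positive, piecewise continuous density $f_i$ on an interval with left endpoint $a_i\ge0$. A market is *symmetric* if all $F_i$ are equal and $r$ is exchangeable.

**Click-Through Auction.** A signaling scheme maps $r$ to a random vector $s\in[0,1]^n$. Bidder $i$ has score $s_iv_i$, and $Y_l$ denotes the $l$-th highest score (zero if $l>n$). The $k$ highest scores win, and a winner pays $Y_{k+1}/s_i$ per click. A bidder with signal zero pays nothing. For $k=1$ this is the auction of [3, 7].

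Let $T_i$ be the $k$-th highest score among the bidders other than $i$. Then $i$ faces the price $T_i/s_i$, which is independent of $v_i$ given $(r,s)$. In particular the auction is truthful.

**Calibration.** A scheme is *calibrated* if $\mathbb E[r_i\mid s_i]=s_i$ for all $i$. It is *public* if moreover $\mathbb E[r\mid s]=s$. A public scheme has revenue $k\,\mathbb EY_{k+1}$.

**Regularity.** We omit the bidder's index. Let $q(P)=\Pr[v>P]$, and let $V(u)$ be the price that sells with probability $u$. The revenue curve is $R(u)=uV(u)$, with $R(0)=0$ and $R(1)=a$. Its derivative is the virtual value $\varphi=v-q(v)/f(v)$ at $v=V(u)$. Put $R^*=\max_uR(u)$.

For $\alpha\in[0,1]$, a distribution is *$\alpha$-strongly regular* if $\varphi(v)-\alpha v$ is nondecreasing. The case $\alpha=1$ is MHR. The case $\alpha=0$ is regularity, which we assume throughout. Thus $R$ is concave, $\mathbb E\varphi^+=R^*$ and $\mathbb E\varphi=a\ge0$. Define
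$$\kappa_\alpha=\sup_{0<x\le1}(x^\alpha-x)=(1-\alpha)\alpha^{\alpha/(1-\alpha)},\qquad \kappa_0=1,\quad\kappa_1=0 .$$

Concavity gives $R(1/2)\ge R^*/2$ and shows that $R(u)/(1-u)$ is nondecreasing. Hence
$$R^*\le V(u)\le R^*/u\quad(0<u\le 1/2),\tag{1}$$
$$\frac{q(yP)}{1-q(yP)}\ \ge\ \frac1y\cdot\frac{q(P)}{1-q(P)}\quad(0<y\le1).\tag{2}$$
By Jensen's inequality, a bidder who wins with probability $w$ given $(r,s)$ yields expected revenue at most $r_iR_i(w)$.

**Benchmarks.** Let $\mathrm{Cal}$ be the supremum of the revenue over calibrated schemes, and $\mathrm{Free}$ the supremum over all schemes. Let $\mathrm{Opt}(r)$ be the expected sum of the $k$ largest numbers $r_i\varphi_i(v_i)^+$. Then $\mathrm{Opt}=\mathbb E\,\mathrm{Opt}(r)$ is the revenue of the optimal mechanism [19], and $\mathrm{Cal}\le\mathrm{Free}\le\mathrm{Opt}$. For every $p\ge0$,
$$\mathrm{Opt}(r)\le kp+\sum_iH_i,\qquad H_i=\mathbb E(r_i\varphi_i-p)^+=\max_{0\le u\le1}\big(r_iR_i(u)-pu\big).\tag{3}$$

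We use two more facts. If $Z$ is a sum of independent indicators and $0<\eta\le1$, Chebyshev's inequality gives
$$\mathbb EZ\ge(1+\eta)k\ \Longrightarrow\ \Pr[Z\le k]\le 2/(\eta^2k).\tag{4}$$
For $2k$ i.i.d. regular values, the Bulow–Klemperer inequality [6] states that
$$\mathbb E[(k+1)\text{-th highest value}]\ge R^*.\tag{5}$$
Indeed, $k$ times the left side is the expected sum of the $k$ largest virtual values. Split the bidders into $k$ pairs. Each pair has $\mathbb E\max(\varphi,\varphi')\ge\mathbb E\max(\varphi,a)\ge R^*$.

## 3 The Price of Calibration in General Environments

Let $m=\max_i\mu_iR_i^*$ be the largest revenue that the seller could obtain from a single advertiser.

**Theorem 3.1.** *Consider any CTR prior, independent regular values and $k$ identical slots.*

*(a) There is an absolute constant $C$ such that $\mathrm{Opt}\le C(\mathrm{Cal}+km)$.*

*(b) For every $\epsilon>0$ there are $k_\epsilon$ and $C_\epsilon$ with the following property. If $k\ge k_\epsilon$ and all values are $\alpha$-strongly regular, then*
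$$\mathrm{Opt}\le(1+\kappa_\alpha+\epsilon)\,\mathrm{Cal}+C_\epsilon\,km .$$

Advertisers are small when $km/\mathrm{Opt}$ is small, and the additive terms are then negligible. Some such term is needed. If $k$ identical bidders always have CTR $1$ and all others have CTR $0$, then $\mathrm{Cal}=0$ and $\mathrm{Opt}=km$. Our constant $C$ is large, but the multiplier in (b) is optimal.

**Theorem 3.2.** *Let $\alpha\in[0,1)$ and $\epsilon>0$. There are symmetric markets with $\alpha$-strongly regular values, with $k$ arbitrarily large and $km/\mathrm{Opt}$ arbitrarily small, in which $\mathrm{Free}\ge(1+\kappa_\alpha-\epsilon)\,\mathrm{Cal}$.*

The obstacle is a crowd of bidders with low CTRs and heavy-tailed values. The seller would like to handicap them, but no calibrated signal lies below the lowest CTR. The proof is in Appendix A.

### 3.1 Key Primitive: Restoring Calibration on a Rare Event

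Calibration constrains each bidder's signal separately. The corrections for all bidders can therefore be made in the same rare event, and their costs do not add up.

**Lemma 3.3.** *Let $0<\epsilon<1$, and let $\sigma$ be a random signal vector with finitely many values, jointly distributed with $r$. Suppose that each bidder $i$ has a number $\rho_i>0$ such that:*

1. *always $\sigma_i=r_i$, or $\rho_i\le\sigma_i<r_i$ ($i$ is lowered), or $r_i<\sigma_i=\rho_i$ ($i$ is raised);*
2. *$\mu_i\le\epsilon\rho_i/4$;*
3. *$\rho_i\Pr[i\text{ is raised}]\le\epsilon\,\mathbb E(r_i-\rho_i)^+$.*

*Then some calibrated scheme sends $\sigma$ on an event of probability $1-\epsilon$ that is independent of $(r,\sigma)$.*

*Proof.* Toss one coin, and send $\sigma$ with probability $1-\epsilon$. For bidder $i$ put
$$\Delta(y)=\mathbb E[(r_i-y);\ \sigma_i=y,\ i\text{ lowered}],\qquad \Delta'=\mathbb E[(\rho_i-r_i);\ i\text{ raised}].$$
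On the remaining event, treat each bidder $i$ as follows.

- If $r_i\le\rho_i/2$, send each $y$ with $\Delta(y)>0$ with probability $\dfrac{(1-\epsilon)\Delta(y)}{\epsilon\,\mathbb E[(y-r_i);\,r_i\le\rho_i/2]}$.
- If $r_i>\rho_i$, send $\rho_i$ with probability $\dfrac{(1-\epsilon)\Delta'}{\epsilon\,\mathbb E(r_i-\rho_i)^+}$.
- In all remaining cases send $r_i$.

By Markov's inequality, $\Pr[r_i\le\rho_i/2]\ge1/2$. Since $y\ge\rho_i$, each denominator in the first rule is at least $\epsilon\rho_i/4$. The numerators sum to at most $\mu_i$, so the rule is valid by condition 2. The second rule is valid by condition 3.

Now consider $\mathbb E[(r_i-y);\,s_i=y]$. The first rule cancels the contribution of lowered signals, and the second cancels that of raised signals. Truthful signals contribute zero. So the scheme is calibrated. ∎

The lemma cannot lower a signal that is already small. The next bound, proved in Appendix A, limits the resulting loss. For $\beta=1-\alpha$ let $g(u)=(u^{-\beta}-1)/\beta$, read as $\ln(1/u)$ when $\beta=0$. Note that $\ln(1/u)\le g(u)\le 1/u-1$.

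**Lemma 3.4.** *For an $\alpha$-strongly regular distribution and $0\le u<w<1$,*
$$R(u)-uV(w)\le\big(\kappa_\alpha+1/g(w)\big)R(w).$$

### 3.2 Construction of the Signaling Scheme

Assume $m>0$, since otherwise $\mathrm{Opt}=0$. Fix $\epsilon\le1/10$ and $\gamma\in(0,\epsilon]$ with $g(\gamma)\ge1/\epsilon$. The choice $\gamma=e^{-1/\epsilon}$ works for all $\alpha$, and $\gamma=\epsilon/2$ works for $\alpha=0$. Set
$$\eta=\frac{\epsilon\gamma}3,\qquad L=\Big\lceil\frac k\gamma\Big\rceil,\qquad p_0=\frac{4m}{\epsilon\gamma},\qquad U_i=V_i(\gamma),\qquad\rho_i=\frac{p_0}{U_i}.$$
By (1), $\mu_iU_i\le m/\gamma$. This is condition 2 of Lemma 3.3.

**Step 1: Add Standby Competitors.** Let $X_i=\mathbb E(r_iU_i-p_0)^+$ and $X=\sum_iX_i$. If $X<Lp_0/\epsilon$, let $S=\emptyset$. Otherwise the numbers $LX_i/X$ sum to $L$ and satisfy $LX_i/X\le\epsilon X_i/p_0\le1$. In this case draw a set $S$ of exactly $L$ bidders with these marginals, independently of $r$.

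Put $r_i'=\max(r_i,\rho_i)$ for $i\in S$, and $r_i'=r_i$ otherwise.

**Step 2: Choose a Clearing Score.** Fix $r'$. For $p\ge p_0$, let $u_i$ maximize $r_i'R_i(u)-pu$. Let $\bar u_i$ be the point of $[\gamma,1-\gamma]$ nearest to $u_i$, and put
$$w_i=\min\{q_i(p/r_i'),\ \bar u_i\},$$
with $w_i=0$ if $r_i'=0$. The maximum is nonnegative, so $u_i\le q_i(p/r_i')$.

Call $r'$ *thin* if some choice of maximizers at $p=p_0$ gives $\sum_iw_i<(1-\eta)k$. This requires $S=\emptyset$, because every member of $S$ has $w_i\ge\gamma$ at $p_0$.

If $r'$ is not thin, choose $p\ge p_0$ and maximizers such that
$$\sum_iw_i=(1-\eta)k.\tag{6}$$
This is possible by the intermediate value theorem. The attainable sums form an interval for each $p$, this correspondence has a closed graph, and it tends to $0$ as $p\to\infty$.

**Step 3: Set the Target Signals.** If $r'$ is thin, let $\sigma=r$. Otherwise let $\sigma_i=p/V_i(w_i)$ when $w_i>0$, and $\sigma_i=r_i'$ when $w_i=0$. Then bidder $i$'s score exceeds $p$ with probability exactly $w_i$.

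**Step 4: Restore Calibration.** Since $w_i\le q_i(p/r_i')$, we have $\sigma_i\le r_i'$. If this is strict, then $w_i=\bar u_i\ge\gamma$, so $\sigma_i\ge p/U_i\ge\rho_i$. This gives condition 1 of Lemma 3.3. Only members of $S$ are raised, and
$$\rho_i\Pr[i\in S]\le\epsilon X_i/U_i=\epsilon\,\mathbb E(r_i-\rho_i)^+,$$
which gives condition 3. Apply the lemma to $\sigma$.

### 3.3 Proof of Theorem 3.1

The first lemma compares the prices $V_i(w_i)$ with the optimal mechanism. The second shows that the auction approximately charges these prices.

**Lemma 3.5.** *For any $p$ and maximizers as in Step 2, the number $H_i=r_i'R_i(u_i)-pu_i$ satisfies*
$$pw_i+H_i\le(1+\kappa_\alpha+2\epsilon)\,r_i'R_i(w_i).$$

*Proof.* Omit the index. The claim is clear if $u=w$.

If $u>w$, then $w=1-\gamma$. Concavity gives $r'R(w)-pw\ge(1-\gamma)H$, so $pw+H\le r'R(w)/(1-\gamma)$.

If $u<w$, then $w\le\gamma$. By Lemma 3.4 and $r'V(w)\ge p$,
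$$H=r'\big(R(u)-uV(w)\big)+\big(r'V(w)-p\big)u\le(\kappa_\alpha+\epsilon)\,r'R(w)+r'R(w)-pw.\qquad∎$$

**Lemma 3.6.** *Let $k_0=\lceil3/(\epsilon\eta^2)\rceil$. If $r'$ is not thin, the signals $\sigma$ earn at least $\chi\sum_ir_iR_i(w_i)$. Here $\chi=(1-\epsilon)^2$ for $k\ge k_0$, and $\chi=\eta^2\gamma/(32k_0)$ for $k<k_0$.*

*Proof.* Suppose $w_i>0$ and $\xi p\le T_i\le p$. Then bidder $i$ wins whenever $v_i>V_i(w_i)$, and he pays at least $\xi V_i(w_i)$ per click. So it suffices to find $\xi$ with $\xi\Pr[\xi p\le T_i\le p]\ge\chi$. Let $Z(y)$ count the scores above $y$. The event in question holds if $Z(p)<k<Z(\xi p)$.

Let $k\ge k_0$ and $\xi=1-\epsilon$. By (2) and $w_j\le1-\gamma$, bidder $j$'s score exceeds $\xi p$ with probability at least
$$\frac{w_j}{1-\epsilon(1-w_j)}\ge(1+3\eta)w_j.$$
Hence $\mathbb EZ(\xi p)\ge(1+\eta)k$. By (4), (6) and Chebyshev's inequality for $Z(p)$, the event fails with probability at most $3/(\eta^2k)\le\epsilon$.

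Let $k<k_0$ and $\xi=\eta\gamma/(16k_0)$. Markov's inequality gives $\Pr[Z(p)<k]\ge\eta$.

We claim that there are $k+1$ disjoint groups of bidders, each of total $w$-weight at least $\gamma/8$. This is clear if $k+1$ bidders have $w_j\ge\gamma/8$. Otherwise delete those bidders. The remaining weight is at least $(\gamma-\eta)k\ge\gamma k/2$. Greedily forming groups of weight in $[\gamma/8,\gamma/4)$ gives at least $2k$ groups, which proves the claim.

By (2), a group has no score above $\xi p$ with probability at most $\prod_j(1+w_j/\xi)^{-1}\le8\xi/\gamma$. A union bound gives $\Pr[Z(\xi p)\le k]\le\eta/2$. So the event has probability at least $\eta/2$. ∎

**Proof of Theorem 3.1.** Suppose first that $r'$ is not thin. By (1), $\sum_i(r_i'-r_i)R_i(w_i)\le\sum_{i\in S}\rho_iU_i\le Lp_0$. Combining (3), (6) and Lemma 3.5,
$$\mathrm{Opt}(r)\le\mathrm{Opt}(r')\le\frac{1+\kappa_\alpha+2\epsilon}{1-\eta}\Big(\sum_ir_iR_i(w_i)+Lp_0\Big).$$

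Suppose now that $r'$ is thin. Then $r'=r$ and $X<Lp_0/\epsilon$. Take maximizers at $p_0$ with $\sum_iw_i<k$. A bidder with $w_i<\gamma$ has $r_iR_i(w_i)=p_0w_i$. At most $L$ bidders have $w_i\ge\gamma$, and each of them has $r_iR_i(w_i)\le r_iU_i\le p_0+(r_iU_i-p_0)^+$. By (3) and Lemma 3.5,
$$\mathrm{Opt}(r)\le kp_0+3\sum_ir_iR_i(w_i)\le7Lp_0+3\sum_i(r_iU_i-p_0)^+ .$$
So thin realizations contribute at most $7Lp_0+3X\le4Lp_0/\epsilon$ to $\mathrm{Opt}$.

The calibrated scheme sends $\sigma$ with probability $1-\epsilon$, and revenue is never negative. Lemma 3.6 therefore gives
$$\mathrm{Opt}\le\frac{1+\kappa_\alpha+2\epsilon}{(1-\eta)(1-\epsilon)\chi}\,\mathrm{Cal}+\frac{5Lp_0}{\epsilon},\qquad\frac{5Lp_0}\epsilon\le\frac{40\,km}{\epsilon^2\gamma^2}.$$
Taking $\alpha=0$ and $\epsilon=1/10$ proves (a). For $k\ge k_0$ the multiplier is $1+\kappa_\alpha+O(\epsilon)$, which proves (b) after rescaling $\epsilon$. ∎

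**Remark 3.7.** Theorem 3.1 is false for public schemes. Take $M$ groups of $k$ bidders with values uniform on $[1,2]$. One uniformly random group has CTRs $1,1/2,\dots,1/k$, and all other CTRs are zero. Then $\mathrm{Opt}\ge\ln k$ and $m=1/M$. A public signal gives the $j$-th bidder of group $h$ the prediction $\pi_h/j$, for some probability vector $\pi$. So at most $2/y$ scores reach any level $y$, and the revenue is below $2$.

## 4 The Price of Calibration in Symmetric Environments

Throughout this section the market is symmetric, values are regular, and $n\ge2k$. The upper bounds use one family of schemes.

> **Scheme $\mathrm{Pool}(j)$.** Select the $j$ bidders with the highest CTRs, breaking ties uniformly at random. Send each of them the average of these $j$ CTRs. Send every other bidder his true CTR.

This scheme is public, even if $j$ depends on the multiset of CTRs. To see this, condition on that multiset, on the selected set, and on the CTRs outside it. By exchangeability the selected CTRs are then uniformly arranged, so the conditional mean of $r$ is $s$. In the proofs we fix the multiset and label it $r_1\ge\dots\ge r_n$, with $r_1>0$.

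**Theorem 4.1.** *The prior-free scheme $\mathrm{Pool}(2k)$ earns at least $\frac{k}{4k-1}\mathrm{Opt}$. In particular, with one slot and any $n\ge2$, it earns at least $\mathrm{Opt}/3$.*

**Theorem 4.2.** *If $j$ is chosen as a function of the value distribution and the multiset of CTRs, then $\mathrm{Pool}(j)$ can earn $\big(\frac12-O(k^{-1/3})\big)\mathrm{Opt}$.*

By Theorem 3.2, the constant $1/2$ in Theorem 4.2 is optimal even among non-public schemes. The same barrier appears with one slot, as we prove in Appendix B.

**Proposition 4.3.** *For every $\epsilon>0$ there is a symmetric regular market with one slot and two bidders in which $\mathrm{Free}\ge(2-\epsilon)\,\mathrm{Cal}$.*

### 4.1 Proof of Theorem 4.1

Let $\bar s$ be the pooled signal, so that $s_i\le\bar s$ for all $i$. Write $\psi_i=s_i\varphi(v_i)$ and $\mathrm{Rev}=k\,\mathbb EY_{k+1}$. Every bidder competes against at least $k$ pooled bidders, so his price is at least $a$. Myerson's payment identity thus gives
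$$\mathrm{Rev}=\sum_i\mathbb E[\psi_i;\ i\text{ wins}].$$

Let $D=\{k+1,\dots,2k\}$. The next lemma shows that these bidders alone pay for all the negative virtual values.

**Lemma 4.4.** $\mathrm{Rev}\ge\sum_{i\notin D}\mathbb E[\psi_i^+;\ i\text{ wins}]$.

*Proof.* Let $P^*$ be a monopoly price. For $d\in D$, let $E_d$ be the event that fewer than $k$ bidders other than $d$ have a score above $\bar sP^*$. This event is independent of $v_d$. If some winner has $\psi_i<0$, then his score is at most $\bar sP^*$, and so every $E_d$ holds.

There are as many winners outside $D$ as losers in $D$, so we may pair them up. If winner $i$ is paired with loser $d$, then $s_iv_i\ge\bar sv_d$. Hence $v_i\ge v_d$, and regularity gives $\psi_i^-\le\psi_d^-$. It follows that
$$\sum_{i\text{ wins}}\psi_i^-\le\sum_{d\in D}\psi_d^-\,\mathbf 1_{E_d}.$$

Since $\mathbb E\varphi^-\le\mathbb E\varphi^+$, the right side has expectation at most $\sum_d\mathbb E[\psi_d^+;E_d]$. If $E_d$ holds and $\psi_d>0$, then $d$ wins almost surely. So the expected negative parts are at most $\sum_{d\in D}\mathbb E[\psi_d^+;\ d\text{ wins}]$. Substitute this in the payment identity. ∎

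**Proof of Theorem 4.1.** Write $Y=Y_{k+1}$ and $\varphi_i=\varphi(v_i)$. Pointwise, the sum of the $k$ largest $r_i\varphi_i^+$ is at most $kY+\sum_i(r_i\varphi_i-Y)^+$.

A loser has $\psi_i\le s_iv_i\le Y$, so $(\psi_i-Y)^+\le\psi_i^+\mathbf 1[i\text{ wins}]$ for all $i$. The term $(r_i\varphi_i-Y)^+$ is therefore at most:

- $(r_1-\bar s)\varphi_1^++\psi_1^+\mathbf 1[1\text{ wins}]$ for $i=1$;
- $r_i\varphi_i^+$ for $2\le i\le2k$;
- $\psi_i^+\mathbf 1[i\text{ wins}]$ for $i>2k$.

Take expectations and apply Lemma 4.4. This gives $\mathrm{Opt}(r)\le2\,\mathrm{Rev}+(2k-1)\bar sR^*$. By (5), $\mathrm{Rev}\ge k\bar sR^*$. Hence $\mathrm{Opt}(r)\le(4-1/k)\,\mathrm{Rev}$. ∎

### 4.2 Proof of Theorem 4.2

The idea is to enlarge the pool until its members face the monopoly price $P^*$. Put
$$\epsilon=k^{-1/3},\qquad b=2+4\epsilon,\qquad p=\mathrm{Opt}(r)/(bk),\qquad u^*=q(P^*).$$
Let $D_j$ be the expected number of scores above $p$ under $\mathrm{Pool}(j)$, where $j=0$ means full disclosure. It suffices to find $j$ with $D_j\ge(1+\epsilon/2)k$. By (4), the revenue is then at least $(1-8\epsilon)kp$. Let $\bar r_j$ be the average of the top $j$ CTRs.

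*Case 1: $\bar r_n\ge p/P^*$.* Take $j=n$ and $u=q(p/\bar r_n)\ge u^*$. If $u=1$, then $D_n=n\ge2k$. Otherwise concavity and $\mathrm{Opt}(r)\le n\bar r_nR^*$ give
$$pu=\bar r_nR(u)\ge(1-u)\bar r_nR^*\ge(1-u)\,bkp/n .$$
Since $n\ge2k$, we get $D_n=nu\ge bk/(1+b/2)\ge(1+\epsilon/2)k$.

*Case 2: $\bar r_n<p/P^*$.* Let $j<n$ be the largest index with $\bar r_j\ge p/P^*$, or $0$ if there is none. We bound the terms of (3). First,
$$\sum_{i\le j}H_i\le(j+1)\bar r_{j+1}R^*\le p(ju^*+1).$$
For $i>j$ we have $r_i\le\bar r_{j+1}<p/P^*$. As $R$ is nondecreasing on $[0,u^*]$, this gives $H_i\le p\,q(p/r_i)$.

Each pooled score exceeds $p$ with probability at least $u^*$. So (3) yields $bkp\le kp+p(D_j+1)$. Therefore $D_j\ge(1+4\epsilon)k-1\ge(1+\epsilon/2)k$. ∎

### 4.3 Slots of Different Quality

In a position auction, bidder $i$ in slot $l$ is clicked with probability $c_lr_i$, where $1\ge c_1\ge\dots\ge c_k\ge c_{k+1}=0$. Slots are assigned in order of score. We use the truthful payments of [1], which also arise in an equilibrium of the generalized second-price auction [1, 10, 22].

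Under these payments, the revenue of any scheme is $\sum_l(c_l-c_{l+1})\mathrm{Rev}_l$, where $\mathrm{Rev}_l$ is its revenue with $l$ identical slots. Likewise $\mathrm{Opt}=\sum_l(c_l-c_{l+1})\mathrm{Opt}_l$.

**Theorem 4.5.** *In symmetric regular position auctions with $n\ge2k$, a prior-free public scheme earns at least $\mathrm{Opt}/(8\lceil\log_2k\rceil+8)$. Conversely, for every $k\ge4$ there is such a market with $\mathrm{Free}\ge\frac{\lfloor\log_2k\rfloor}{280}\,\mathrm{Cal}$.*

*Proof of the first statement.* Draw $K$ uniformly from $\{\min(2^t,k):0\le t\le\lceil\log_2k\rceil\}$ and run $\mathrm{Pool}(2K)$. For each $l\le k$, some $K$ in this set has $l\le K\le2l$. For that $K$, Theorem 4.1 gives
$$\mathrm{Rev}_l=l\,\mathbb EY_{l+1}\ge\tfrac12K\,\mathbb EY_{K+1}\ge\mathrm{Opt}_K/8\ge\mathrm{Opt}_l/8 .$$
Sum over $l$ with weights $c_l-c_{l+1}$. ∎

The second statement is proved in Appendix B. An unconstrained seller can make a strong bidder face nearly the same price for every slot. In our example, calibration forces these prices to spread out geometrically.

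## 5 Conclusions and Open Problems

For identical slots and regular values, calibration costs only a constant factor, provided that advertisers are small or that the market is symmetric with $n\ge2k$. With many slots, the worst-case factor is $2$. Slots of different quality can raise the cost to $\Theta(\log k)$.

Two questions remain. The first is whether the price of calibration for one slot in symmetric regular markets is exactly $2$. The second concerns the definition of calibration. As in [3, 7], we average over all auctions, including those a bidder loses, and Lemma 3.3 relies on this. Calibration can behave differently on the ads that are actually shown [16, 18]. It would be interesting to determine its price there, and under the stronger requirement of multicalibration [15].

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.4

Put $t=\ln(1/u)$ and $h=dV/dt=V-\varphi(V)$. Strong regularity says that $dh\le\beta\,dV=\beta h\,dt$. So $dV/dg=he^{-\beta t}$ is nonincreasing. Thus $V$ is a concave function of $g$, and it is nonnegative at $g=0$.

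The claim is trivial for $u=0$. For $u=xw$ with $0<x<1$, concavity gives
$$\frac{V(u)}{V(w)}\le\frac{g(xw)}{g(w)}=x^{-\beta}+\frac{g(x)}{g(w)} .$$
Hence $R(u)-uV(w)\le R(w)\big(x^\alpha-x+xg(x)/g(w)\big)$. Finally, $xg(x)\le1$. ∎

### A.2 Proof of Theorem 3.2

We may assume $0<\alpha<1$, because $\kappa_\alpha\to1$ as $\alpha\to0$. Let $\beta=1-\alpha$, and let $x\in(0,1)$ attain $\kappa_\alpha$. Fix $0<\gamma<\min(1/2,1-x)$ and put $\delta=\gamma^2$. Take
$$V(u)=1+\delta u^{-\beta}.$$
Then $R(u)=u+\delta u^\alpha$ and $\varphi(v)=1+\alpha(v-1)$, so the distribution is $\alpha$-strongly regular.

A uniformly random set of $k$ *high* bidders has CTR $1$. The other $N$ *low* bidders have CTR $\ell$, where $\ell\delta(N/k)^\beta=1+\gamma$. Let $k\to\infty$ and $N/k\to\infty$, so that $\ell\to0$. Then $m\to0$, while $\mathrm{Opt}\ge k$.

**Calibrated Signals.** All signals lie in $[\ell,1]$. Fix $(r,s)$. The winning probabilities of the low bidders sum to at most $k$. So they yield revenue at most
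$$\ell NR(k/N)=\ell k+(1+\gamma)k .$$

The expected number of low bidders with $\ell v_i>1+\gamma/2$ is at least $k\big(\frac{1+\gamma}{1+\gamma/2}\big)^{1/\beta}$. By (4), $Y_{k+1}>1+\gamma/2$ with probability $1-o(1)$, uniformly in $s$.

A high bidder thus wins with probability at most $q(1+\gamma/2)+o(1)\le2\gamma+o(1)$. He yields at most $2\gamma+\delta+o(1)$. Altogether $\mathrm{Cal}\le(1+4\gamma+o(1))k$.

**Uncalibrated Signals.** Send $1$ to the high bidders and $\ell x^\beta/(1+\gamma)$ to the low bidders. For fixed $y>0$, the number of low scores above $y$ is $(xy^{-1/\beta}+o(1))k$ with probability $1-o(1)$. The following statements also hold with probability $1-o(1)$.

- All high scores exceed $1$. So $Y_{k+1}>1$, and at least $(1-x-o(1))k$ high bidders win. Each yields at least $1$.
- At most $(x+\gamma+o(1))k<k$ scores exceed $1+\gamma$. So at least $(x(1+\gamma)^{-1/\beta}-o(1))k$ low bidders win. Each yields at least $x^{-\beta}$.

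Therefore $\mathrm{Free}\ge\big(1-x+x^\alpha(1+\gamma)^{-1/\beta}-o(1)\big)k$. Taking $\gamma$ small proves the theorem. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Proposition 4.3

Let $r$ be uniform on $\{(1,0),(0,1)\}$, and let $q(P)=(1-\delta P)/(1+P)$ on $[0,1/\delta]$. The revenue curve $R(u)=1+\delta-u-\delta(1+\delta)/(u+\delta)$ is concave.

Let $s_H$ and $s_L$ be the signals of the bidders with CTR $1$ and $0$, and put $x=s_L/s_H$. The revenue given $x$ is $\mathbb E[xv\,q(xv)]$. Since $q(P)\le1/(1+P)$, this is at most
$$\Psi(x)=\int_0^\infty\frac{xv}{1+xv}\cdot\frac{dv}{(1+v)^2},$$
and it tends to $\Psi(x)$ as $\delta\to0$. We have $\Psi(1)=1/2$ and $\Psi(\infty)=1$. So $\mathrm{Free}\to1$ as $\delta\to0$, and it remains to show that $\mathrm{Cal}\le1/2$.

Under calibration, $s_H>0$ almost surely and $\mathbb E[s_H+s_L]=1$. Also $\mathbb E[1/s_H]=\sum_i\mathbb E[r_i/s_i;\ s_i>0]\le2$. The Cauchy–Schwarz inequality gives $\mathbb E\sqrt{1+x}\le\sqrt2$.

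The substitution $v=t/\sqrt x$ gives
$$\sqrt{1+x}\;\Psi'(x)=\int_0^\infty\frac{t\,dt}{\big(x^{1/2}(1+x)^{-1/4}(1+t^2)+(1+x)^{3/4}\,t\big)^2},$$
which is decreasing in $x$. So $\Psi$ is an increasing concave function of $\sqrt{1+x}$. By Jensen's inequality, $\mathbb E\Psi(x)\le\Psi(1)=1/2$. ∎

### B.2 Proof of the Second Statement of Theorem 4.5

Let $A=\lfloor\log_2k\rfloor\ge2$. Giving the extra slots weight zero, we may assume $k=2^A$. Put $c_l-c_{l+1}=1/A$ for the *levels* $l=2,4,\dots,2^A$, and $c_l=c_{l+1}$ otherwise. Set
$$\beta=1-1/A,\qquad M=8kA^2,\qquad\delta=1/(4M),\qquad V(u)=\min(u^{-1/2},A)+\delta u^{-\beta}.$$
The revenue curve $\min(\sqrt u,Au)+\delta u^{1/A}$ is concave.

One uniformly random *high* bidder has CTR $1$. The other $N$ *low* bidders have CTR $\ell$, where $\ell\delta N^\beta=1/A$. We let $N\to\infty$, so that $\ell\to0$. Let $\tau_l$ be the $l$-th highest low score.

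**Uncalibrated Signals.** Send $1$ to the high bidder, $1/(2A)$ to $M$ low bidders, and $0$ to the others. In expectation at least $8k$ of these $M$ values exceed $A$. By Chebyshev's inequality, at least $k$ of them do with probability at least $3/4$. The probability that any of them exceeds $2A$ is at most $M\delta=1/4$.

So with probability at least $1/2$, all of $\tau_1,\dots,\tau_k$ lie in $[1/2,1]$. The high bidder's value exceeds $1$, so he then wins at every level and pays at least $1/2$. Hence $\mathrm{Free}\ge1/4$.

**Calibrated Signals.** All signals are at least $\ell$. Let $B=\sum_{i\text{ low}}(s_i-\ell)$. Since $\mathbb E\sum_is_i=1+N\ell$, we have $\mathbb EB\le1$. Fix $(r,s)$. At each level, the low bidders yield at most
$$\ell NR(k/N)\le\ell Ak+k^{1/A}/A=2/A+o(1).$$

To bound the high bidder's payments, let $q_1$ and $q_2$ be the tail functions of the two summands of $V$:
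$$q_1(P)=\min(1,P^{-2})\,\mathbf 1[P<A],\qquad q_2(P)=\min\big(1,(\delta/P)^{1/\beta}\big).$$
Then $\max_jq_j(P)\le q(P)\le\max_jq_j(P/2)$. Since $1\le1/\beta\le2$, it follows that
$$Pq(P)\le\min(P,4/P)+2\delta,\qquad q(P)\le16\,q(2P)+\frac8{AP}\,\mathbf 1[P<2A].\tag{7}$$

Let $Z(y)$ count the low scores above $y$, and let $D(y)=\mathbb EZ(y)$. Suppose $y\ge4A\ell$. A low bidder with $y/s_i<2A$ has $s_i>2\ell$, and so $s_i\le2(s_i-\ell)$. Summing (7) gives
$$D(y)\le16D(2y)+\frac{16B}{Ay}.$$
Also $D(2y)\ge Nq_2(2y/\ell)=(2Ay)^{-1/\beta}$, so $1+D(2y)\ge1/(2Ay)$. Therefore
$$1+D(y)\le(16+32B)\,\big(1+D(2y)\big).\tag{8}$$

A level $l$ has $\tau_l\in(y,2y]$ exactly when $Z(2y)<l\le Z(y)$. The number of such levels is at most $1+\log_2\frac{1+Z(y)}{1+Z(2y)}$. For a sum $Z$ of independent indicators with mean $D$,
$$\mathbb E\frac1{1+Z}=\int_0^1\mathbb E\,t^Z\,dt\le\int_0^1e^{-D(1-t)}dt\le\frac2{1+D}.$$
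By Jensen's inequality and (8), the expected number of levels with $\tau_l\in(y,2y]$ is at most $2+\log_2(16+32B)$.

Apply this with $y=2^ts_H$ for $t\in\mathbb Z$, where $s_H$ is the high bidder's signal. The intervals with $y<4A\ell$ matter only if fewer than $k$ low values exceed $8A$. This has probability $o(1)$, uniformly in $s$.

The suprema of $\min(P,4/P)$ over the intervals $(2^t,2^{t+1}]$ sum to $8$. By (7), $\mathbb EB\le1$ and Jensen's inequality, the high bidder's expected payments, summed over the $A$ levels, are at most
$$8(2+\log_248)+2\delta A+o(1)\le62+o(1).$$
Add the low bidders' payments and weight each level by $1/A$. For large $N$ this gives $\mathrm{Cal}\le70/A$, and hence $\mathrm{Free}\ge(A/280)\,\mathrm{Cal}$. ∎
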